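# The Sparse Staircase: Sharp Reconstruction Limits for Stacked Sparse Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A stacked sparse autoencoder (SAE) passes $k$-sparse codes in $\mathbb R^n$ through an $s$-sparse bottleneck in $\mathbb R^m$, where $s<k$. Zhao et al. (2026) gave a sufficient condition under which no Lipschitz decoder reaches relative error $1/8$. We replace it by a condition that is necessary and sufficient at every error level, up to constants depending only on $k$. The optimal squared error is a staircase with plateaus at $1-j/k$, and we determine the order of its deviation from each plateau. This deviation follows different laws for $s=1$, $s=2$ and $s\ge3$. For their sparsities $k=6$ and $s=2$, with $m$ proportional to $n$ and a large constant decoder gain, the optimal squared error is $2/3-\Theta(\sqrt{\log n/n})$; the earlier lower bound was $1/64$. For binary codes and $s=2$ we find the exact asymptotic constant in terms of a hypergraph Turán density. We also determine the limiting error when $k$, $n/k$ and the gain grow.

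## 1 Introduction

SAEs describe the activations of large models by a few active features. One way to obtain a hierarchy of features is to train a second, sparser SAE on the codes of the first. Zhao et al. [1] argue against this design in motivating their SAE++ architecture. Their Theorem 4.1 compares two packing numbers and concludes that the second SAE cannot reconstruct all first-level codes to relative error $1/8$.

That theorem leaves the size of the loss open. Relative error $1/8$ is less than 2% of the energy of a unit code, whereas keeping the two largest of six coordinates can lose two thirds of it. The theorem also has no converse.

We determine the loss under the same assumptions. **The key observation** is that a decoder can beat $j$-term thresholding only by producing many small peaks in its output coordinates. Each peak costs Sobolev energy, and a Lipschitz decoder has a bounded supply of energy per unit of latent volume. The contributions are:

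- A necessary and sufficient capacity condition for every error level, whose impossibility part also holds on average (Theorem 4.1 and Corollary 4.2).
- The exact asymptotic constant for two-sparse bottlenecks on the binary codes used in [1] (Theorem 4.3).
- An explicit lower bound for all $n>k$, asymptotically exact for growing sparsity (Theorem 4.4).

## 2 Related Work

**Theory of Sparse Autoencoders.** The closest result is Theorem 4.1 of [1], recalled in Section 3.1. Other recent work bounds the loss of particular autoencoders on sparse inputs [2] or proves support recovery from superposition [3]. Here, as in [1], the encoder is arbitrary and the decoder is any Lipschitz map.

**Lipschitz Widths and Generative Models.** Petrova and Wojtaszczyk [4] study approximation by Lipschitz images of balls. They compare it with entropy numbers, using nets in one direction and separated bumps in the other, and we use both devices. Liu and Scarlett [5] and Kamath, Karmalkar and Price [6] generate sparse vectors from at least $k$ latent variables. Our latent set has dimension below $k$, and our second-order terms require a finer argument than nets.

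**Sparse Sources and Extremal Combinatorics.** Rate-distortion functions of sparse sources are studied in [7, 8]. Theorem 4.4 is a result of that type for a sparse Lipschitz bottleneck. We also use the classical radial capacity estimate [9], Kautz–Singleton codes [10], and the averaging argument for Turán densities [11, 12]. The logarithm at $s=2$ resembles the one in planar optimal matching [13].

## 3 Methodology

### 3.1 Preliminary: Stacked SAEs

Let $1\le s<k\le n$ and $m\ge s$; our $k,s$ are the $k_1,k_2$ of [1]. Norms are Euclidean and logarithms are natural. Put
$$\mathcal S_{n,k}(B)=\{z\in\mathbb R^n:\|z\|_0\le k,\ \|z\|\le B\}.$$
A *pair* consists of an arbitrary encoder $g:\mathcal S_{n,k}(B)\to\mathcal S_{m,s}(R)$ and an $L_h$-Lipschitz decoder $h:\mathbb R^m\to\mathbb R^n$. Its *gain* is $\Lambda=RL_h/B$. We rescale so that $B=L_h=1$ and the latent set is $\Sigma=\mathcal S_{m,s}(\Lambda)$.

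The *error* of a pair is $\sup_z\|h(g(z))-z\|$. Let $E$ be the infimum of the error over pairs of gain $\Lambda$. The *binary codes* are $z_S=k^{-1/2}\mathbf 1_S$ with $|S|=k$, and $\mathbb E_S$ averages uniformly over them.

The theorem of [1] states that error $1/8$ is impossible if
$$\binom ms(1+8\Lambda)^s<\binom nk\Big/\sum_{i<\lceil k/8\rceil}\binom ki\binom{n-k}i.\tag{1}$$

### 3.2 From a Capacity Inequality to a Capacity Function

Every $\varepsilon\in(0,1)$ has a unique representation
$$\varepsilon^2=1-\frac{j+\gamma}{k},\qquad j\in\{0,\dots,k-1\},\quad \gamma\in(0,1].$$
Define
$$\phi_s(\gamma)=\begin{cases}\gamma^{3/2},&s=1,\\ \gamma^2/\log(e/\gamma),&s=2,\\ \gamma^s,&s\ge3,\end{cases}
\qquad T(\varepsilon)=\frac{n^j+n^{j+1}\phi_s(\gamma)}{\varepsilon^{k-s}}.$$
The function $\phi_s$ is an increasing bijection of $(0,1]$, and
$$\theta^k\phi_s(\gamma)\le\phi_s(\theta\gamma)\le\theta^{3/2}\phi_s(\gamma)\qquad(0<\theta\le1).\tag{2}$$
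Its inverse $\psi_s(t)$ has order $t^{2/3}$, $\sqrt{t\log(e/t)}$ and $t^{1/s}$ in the three cases.

### 3.3 Discussion and Insight: The Price of a Peak

Informally, storing $j$ coordinates of a binary code takes about $n^j$ separated latent locations and leaves squared error $1-j/k$. To gain a further $\gamma/k$, the decoder must raise one more coordinate to height about $\gamma$, by a perturbation of norm $O(\sqrt\gamma)$. About $n^{j+1}$ such peaks are needed, and $\phi_s(\gamma)$ is the latent volume that each one uses.

For $s=1$ it is best to raise $1/\gamma$ coordinates together. For $s\ge3$ it is best to raise them separately. For $s=2$, overlapping logarithmic profiles beat both choices.

## 4 Theoretical Analysis

This section states the results, and **Appendix B proves them.**

### 4.1 When Stacked SAEs Fail and When They Succeed

**Theorem 4.1 (Sharp Capacity Condition).** *There are $c,C>0$, depending only on $k$, such that the following hold for all $n,m,s,\Lambda$ and all $\varepsilon\in(0,1)$.*

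*(a) If a pair of gain $\Lambda$ has error at most $\varepsilon$, then $(m(1+\Lambda))^s\ge c\,T(\varepsilon)$.*

*(b) If $\Lambda\ge C$ and $(m\Lambda)^s\ge C\,T(\varepsilon)$, then such a pair exists.*

*(c) For any pair of gain $\Lambda$, the fraction of binary codes reconstructed within $\varepsilon$ is at most*
$$C\,\frac{(m(1+\Lambda))^s}{n^{j+1}\phi_s(\gamma)}.$$

**Corollary 4.2 (The Sparse Staircase).** *There is $C_1=C_1(k)$ such that, for $\Lambda\ge C_1$, $N=(m\Lambda)^s$ and $0\le j<k$,*
$$E^2=1-\frac jk-\Theta_k\!\left(\psi_s\!\left(\frac N{n^{j+1}}\right)\right)\qquad\text{if }C_1n^j\le N\le n^{j+1},$$
$$E=\Theta_k\!\left((n^k/N)^{1/(k-s)}\right)\qquad\text{if }N\ge n^k.$$
*The lower bound in the first line needs only $\Lambda\ge1$ and $N\le n^{j+1}$. It also holds for $\mathbb E_S\|h(g(z_S))-z_S\|^2$.*

**Comparison with the Packing Bound.** The regime emphasized in [1] is $m<n$ with bounded gain. For $m\le n$, even with gain $o(n^{1/s})$, we obtain
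$$E\ge\sqrt{1-s/k}-o(1).$$
The constant is optimal, because keeping the $s$ largest coordinates attains it with $m=n$ and $\Lambda=1$. For $k=6$ and $s=2$ it is about $0.816$, in place of $0.125$.

At the single level $\varepsilon=1/8$, condition (1) rules out capacities up to order $n^{k-\lceil k/8\rceil+1}$. The true threshold has order $n^{\lceil63k/64\rceil}$. Thus (1) has the right order at that level exactly when $k\le8$.

### 4.2 The Exact Constant for Two-Sparse Bottlenecks

**Turán Densities.** Let $\mathrm{Tur}(n,k,r)$ be the least size of a family of $r$-subsets of $[n]$ such that every $k$-subset contains a member. The limit
$$\tau(k,r)=\lim_{n\to\infty}\mathrm{Tur}(n,k,r)\Big/\binom nr$$
exists and is positive [11].

**Theorem 4.3 (Exact Asymptotic Capacity).** *Fix $s=2$, $k\ge3$ and $0\le j<k$. Let $\Lambda_{\rm bin}$ be the infimum of the gains of pairs that reconstruct every binary code with squared error at most $1-(j+\gamma)/k$. Suppose that $n\to\infty$, $\gamma\to0$, $n\phi_2(\gamma)\to\infty$ and $n^{j+1}\phi_2(\gamma)/m^2\to\infty$. Then*
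$$\binom m2\Lambda_{\rm bin}^2=(1+o(1))\,\tau(k,j+1)\binom n{j+1}\frac{\gamma^2}{2k\log(1/\gamma)}.$$

Here $\tau(k,1)=\tau(k,k)=1$, and $\tau(k,2)=1/(k-1)$ by Turán's theorem. In the remaining cases, evaluating the constant is equivalent to Turán's hypergraph problem; see [14] for its status.

### 4.3 Growing Sparsity

**Theorem 4.4 (A Bound Uniform in the Sparsity).** *For $n>k$ and $\eta>0$, every pair satisfies*
$$\big(\mathbb E_S\|h(g(z_S))-z_S\|^2\big)^{1/2}\ge\left(1-\frac{\log\binom ms+s\log(1+2\Lambda/\eta)+k\log13}{k\log(n/k)}\right)_+^{1/2}-\eta.$$
*If $k$, $n/k$ and $\Lambda$ tend to infinity, then, uniformly in $m$ and $s$,*
$$E^2=\left(1-\frac{s\log(m\Lambda/s)}{k\log(n/k)}\right)_++o(1).$$

## 5 Conclusion

We determined the capacity that a sparse Lipschitz bottleneck needs at every error level. For fixed sparsities, $m\le n$ and bounded gain, no pair asymptotically improves on keeping the $s$ largest coordinates. Finding the corresponding thresholds for affine decoders is a natural next problem.

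## Appendix A: Limitations

**Scope of the model.** The constructions use discontinuous encoders and nonlinear decoders, as the theorem of [1] permits. They say nothing about what training finds. We do not address the separate result of [1] on Matryoshka SAEs.

**Constants.** The constants in Theorem 4.1 are not optimized, and the transitions between plateaus are located only up to these constants. Remark B.11 gives a numerical bound at the sizes used in [1].

## Appendix B: Theoretical Analysis

Write $\alpha=k^{-1/2}$ and $N_+=(m(1+\Lambda))^s$. Unless called absolute, constants $c,C$ depend only on $k$ and may change between occurrences. We use three standard facts.

- The set $\Sigma$ has an $\eta$-net of size at most $\binom ms(1+2\Lambda/\eta)^s$, obtained by taking a net in each coordinate $s$-plane.
- A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant (Kirszbraun [15]).
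- To construct a pair, it suffices to make $h(\Sigma)$ pass close to every code. The encoder then selects a best latent point.

### B.1 Impossibility

#### B.1.1 Auxiliary Lemmas

**Lemma B.1 (Counting peaks).** *Let $F$ be a 1-Lipschitz map from $\mathbb R^s$ to a Euclidean space, and let $D$ be a ball of radius $d$. Let $0<r\le\rho$ and $r<a$. Suppose that each of $p$ coordinates $i$ has a point $u\in D$ with $F_i(u)\ge a$ and $\|F(u)\|\le\rho$. Then*
$$p(a-r)^2\le(d+2\rho)^s\big(\rho^{1-s/2}+\sqrt G\big)^2,\qquad G=\int_r^{2\rho}x^{1-s}\,dx.$$

*Proof.* Composing with the projection onto the ball of radius $\rho$, we may assume $\|F\|\le\rho$ everywhere. Let $\sigma$ be the measure of the unit sphere in $\mathbb R^s$, with $\sigma=2$ for $s=1$. Take $L^2$ norms over the ball concentric with $D$ of radius $d+2\rho$. Its volume is $V=\sigma(d+2\rho)^s/s$.

Fix a counted coordinate $i$ and its point $u$. Let $M(x)$ be the mean of $F_i$ on the sphere of radius $x$ about $u$. Then $M$ is Lipschitz and $M(r)\ge a-r$. Jensen's inequality in polar coordinates gives
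$$\sigma\int_\rho^{2\rho}M^2x^{s-1}dx\le\|F_i\|_{L^2}^2,\qquad\sigma\int_r^{2\rho}(M')^2x^{s-1}dx\le\|\nabla F_i\|_{L^2}^2.$$
By the first bound, some $x_0\in[\rho,2\rho]$ has $|M(x_0)|\le\|F_i\|_{L^2}/\sqrt{\sigma\rho^s}$. Applying Cauchy–Schwarz to $\int_r^{x_0}M'$ then gives
$$a-r\le\frac{\|F_i\|_{L^2}}{\sqrt{\sigma\rho^s}}+\sqrt{G/\sigma}\,\|\nabla F_i\|_{L^2}.$$
We have $\sum_i\|F_i\|_{L^2}^2\le\rho^2V$. Also $\sum_i\|\nabla F_i\|_{L^2}^2\le sV$, since each of the $s$ partial derivatives of $F$ has norm at most 1 almost everywhere. Take the $\ell_2$ norm of the last display over the $p$ coordinates and use the triangle inequality. ∎

**Lemma B.2 (Beating a plateau forces a peak).** *Suppose $\|z_S-y\|^2\le1-(j+\gamma)/k$. Let $J$ index the $j$ largest entries of $y$ in $S$, let $i\in S\setminus J$ index the next largest, and put $w=y-\alpha\mathbf 1_J$. Then*
$$2\sqrt k\,y_i\ \ge\ 2\alpha\sum_{l\in S\setminus J}y_l\ \ge\ \gamma/k+\|w\|^2.\tag{3}$$
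*Moreover, $\|y\|\le2$, and $y_l\ge\kappa:=\alpha^3/8$ for all $l\in J$.*

*Proof.* Expanding $\|z_S-y\|^2=\|\alpha\mathbf 1_{S\setminus J}-w\|^2$ gives the second inequality in (3). It implies $y_i>0$, and the first inequality follows. The triangle inequality gives $\|y\|\le2$.

For $l\in J$ we have $y_l\ge y_i$, so $2\sqrt k\,y_l\ge(y_l-\alpha)^2$. Either $y_l\ge\alpha/2$, or the right side is at least $\alpha^2/4$. In both cases $y_l\ge\kappa$. ∎

For $|J|=j$ and $i\notin J$, call $(J,i)$ *active at height $t$* if there is a witness $u\in\Sigma$ whose output $y=h(u)$ satisfies
$$\|y\|\le2,\qquad y_l\ge\kappa\ \ (l\in J),\qquad y_i\ge t,\qquad\|y-\alpha\mathbf 1_J\|^2\le2\sqrt k\,y_i.$$

**Lemma B.3 (Few peaks are active).** *For $0<t\le1$, at most $CN_+/\phi_s(t)$ choices of $(J,i)$ are active at height $t$.*

*Proof.* Cover $\Sigma$ by $CN_+$ balls of radius $\kappa/4$, each lying in a coordinate $s$-plane. Fix such a ball $D$ containing a witness $u_0$. Every $J$ with a witness in $D$ is contained in $\{l:h_l(u_0)\ge\kappa/2\}$. This set has at most $16/\kappa^2$ elements, so at most $C$ sets $J$ occur in $D$.

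Fix one of them, and let $F$ be the restriction of $h-\alpha\mathbf 1_J$ to the plane of $D$. Every witness has $a\le y_i\le2a$ for some $a\in\{1,\frac12,\frac14,\dots\}$ with $a\ge t/2$. For this $a$, apply Lemma B.1 with $r=a/2$ and $\rho=2k^{1/4}\sqrt a$. The number of indices $i$ is at most
$$Ca^{-2}\left(\rho^{2-s}+\int_{a/2}^{2\rho}x^{1-s}dx\right)\le\frac C{\phi_s(a)}.$$
Indeed, the bracket is $O(\sqrt a)$ for $s=1$, $O(\log(e/a))$ for $s=2$, and $O(a^{2-s})$ for $s\ge3$. By (2), the sum over $a$ is at most $C/\phi_s(t)$. ∎

#### B.1.2 Proof of Theorem 4.1(a) and (c)

By Lemma B.2, the support of each binary code reconstructed within $\varepsilon$ contains $J\cup\{i\}$ for some $(J,i)$ active at height $\alpha^3\gamma/2$. A given $(j+1)$-set lies in at most a fraction $(k/n)^{j+1}$ of all supports. Lemma B.3 and (2) now give (c).

Suppose the error is at most $\varepsilon$. Then (c) gives $N_+\ge cn^{j+1}\phi_s(\gamma)$. We also have $N_+\ge cn^j$. This is trivial for $j=0$, and otherwise follows from (c) with $(j-1,1)$ in place of $(j,\gamma)$. These bounds prove (a) when $\varepsilon\ge\alpha/8$.

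Let $\varepsilon<\alpha/8$. The image of an $\varepsilon$-net of $\Sigma$ gives at most $N_+(2/\varepsilon)^s$ balls of radius $2\varepsilon$ that cover all codes. Consider the $\binom nk$ cubes
$$\{z:\operatorname{supp}z=S,\ z_l\in[\alpha/2,\alpha]\text{ for }l\in S\}.$$
They are more than $4\varepsilon$ apart. Each ball therefore meets at most one cube, and it covers $k$-dimensional volume at most $C\varepsilon^k$. Hence $N_+\ge cn^k\varepsilon^{s-k}\ge cT(\varepsilon)/2$. ∎

### B.2 Matching Constructions

#### B.2.1 Auxiliary Lemmas

An *$A$-patch* is an $A$-Lipschitz map, defined on a subset of $[0,1]^s$, whose values have norm at most $A$.

**Lemma B.4 (Gluing).** *(i) The union of the images of at most $q^s$ $A$-patches, $q\in\mathbb N$, is the image of one $4qA$-patch.*

*(ii) The images of $M$ $A$-patches lie in $h(\Sigma)$ for some 1-Lipschitz $h$ whenever $\Lambda\ge CA(1+M^{1/s}/m)$.*

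*Proof.* Place the patches on the cubes $\prod_{l=1}^s[2a_l-1,2a_l]$ with $a\in[q]^s$. Distinct cubes are at distance at least 1, so the combined map is $2A$-Lipschitz. Shrinking its domain by the factor $2q$ proves (i).

For (ii), use these cubes in every coordinate $s$-plane, with $q=\lceil(M/\binom ms)^{1/s}\rceil\le1+sM^{1/s}/m$. Cubes in different planes are also at distance at least 1. Dilate the domain by $2A$ and apply Kirszbraun's theorem. Every point used has norm at most $4Aq\sqrt s$. ∎

**Lemma B.5 (Logarithmic profiles).** *Let $q\in\mathbb N$ and $H=\log(eq)$. Define $f:\mathbb R^2\to\mathbb R^{[q]^2}$ by*
$$f_p(v)=\left(\log\frac{eq}{\max(1,\|v-p\|)}\right)_+.$$
*Then $f_p(p)=H$, $\|f\|\le Cq$ and $\operatorname{Lip}(f)^2\le\pi H+C$, with $C$ absolute.*

*Proof.* The first claim is immediate. For $0\le x<H$, at most $Cq^2e^{-2x}$ lattice points $p$ have $f_p(v)>x$, and there are none for $x\ge H$. Integrating against $2x\,dx$ gives $\|f(v)\|^2\le Cq^2$.

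For almost every $v$ and every unit vector $\xi$,
$$\|Df(v)\xi\|^2\le\sum_{\substack{p\in\mathbb Z^2\\1\le\|v-p\|\le eq}}\frac{\langle\xi,v-p\rangle^2}{\|v-p\|^4}\le\int_{1\le\|x\|\le eq+1}\frac{\langle\xi,x\rangle^2}{\|x\|^4}dx+C.$$
For the second inequality, the terms with $\|v-p\|\le2$ contribute $O(1)$. Every other term differs from the integral over the unit square centered at $v-p$ by $O(\|v-p\|^{-3})$, which is summable. The integral equals $\pi\log(eq+1)$. ∎

**Lemma B.6 (Cheap peaks).** *There is an absolute $C_0\ge1$ with the following property. For $a\in(0,1]$, there are $K\le4/a$ and an $\ell$-patch $W$ into $\mathbb R^K$ such that every coordinate of $W$ attains the value $a$, and*
$$\ell^2\le C_0a,\qquad\ell^s\le C_0K\phi_s(a).$$

*Proof.* For $s=1$, take $K=\lceil1/a\rceil$, $W\equiv a\mathbf 1$ and $\ell=a\sqrt K$. For $s\ge3$, take $K=1$, $W\equiv a$ and $\ell=a$.

For $s=2$, take $q=\lceil a^{-1/2}\rceil$, $K=q^2$ and $W(u)=(a/H)f(qu)$. Lemma B.5 permits $\ell=Caq/\sqrt H$ with $C$ absolute, and $H\ge\frac12\log(e/a)$. ∎

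**Lemma B.7 (Isolating blocks).** *For an integer $1\le K\le4n^{2/3}$, there is a family of at most $Cn/K$ blocks $I\subset[n]$, each of size at most $K$, with the following property. Whenever $|S|\le k$ and $i\in S$, some block has $I\cap S=\{i\}$.*

*Proof.* We use the construction of [10]. Choose a prime $p\in[2kn^{1/3},8kn^{1/3}]$, and label $[n]$ by distinct polynomials of degree at most 2 over $\mathbb F_p$. For each of $2k-1$ fixed field elements, partition $[n]$ by the value at that element. Cut the parts into as few blocks of size at most $K$ as possible. This gives at most $(2k-1)(p+n/K)\le Cn/K$ blocks.

The label of $i$ agrees with another label from $S$ at no more than $2(k-1)$ field elements. So one of the partitions isolates $i$. ∎

**Lemma B.8 (Hard codes are nearly flat).** *Let $z\in\mathcal S_{n,k}(1)$ and $0\le j<k$. Let $J$ index its $j$ largest magnitudes and $i$ the next largest. Put*
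$$b=\alpha\operatorname{sign}(z)|_J,\qquad\Delta=1-j/k-\|z|_{J^c}\|^2.$$
*Then $\Delta\ge0$. If $\Delta\le k^{-4}$, then $\|z-b\|^2\le1-j/k$ and $|z_i|\ge\alpha/2$.*

*Proof.* Work on a $k$-set containing the support, $J$ and $i$. Averaging gives $\Delta\ge0$. Put $p_l=z_l^2-1/k$. The $k-j$ values outside $J$ sum to $-\Delta$, so $p_l\ge p_i\ge-\Delta$ for $l\in J$. Also $\sum_Jp_l\le\Delta$, so $|p_l|\le k\Delta$ on $J$.

Let $\Delta\le k^{-4}$. Then $z_i^2\ge1/k-k^{-4}\ge\alpha^2/4$. Since $\big||z_l|-\alpha\big|\le|p_l|/\alpha$, we get $\|z|_J-b\|^2\le k^4\Delta^2\le\Delta$. Adding $\|z|_{J^c}\|^2$ finishes the proof. ∎

#### B.2.2 Proof of Theorem 4.1(b)

By Lemma B.4(ii), it suffices to find $CT(\varepsilon)$ $C$-patches whose images pass within $\varepsilon$ of every code. Single points count as constant patches.

For every $j$-set $J$, take all vectors in $\{\pm\alpha\}^J$ and a $(k^{-2}/2)$-net of the unit ball of $\mathbb R^J$. Call the union $\mathcal G_j$; it has at most $Cn^j$ points. Codes with $\Delta>k^{-4}$ are within squared distance $1-j/k-\frac34k^{-4}$ of $\mathcal G_j$. By Lemma B.8, all codes are within squared distance $1-j/k$. Put $\gamma_0=1/(4C_0k^3)$.

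**Case 1: $\gamma\le\gamma_0$.** The set $\mathcal G_j$ handles the codes with $\Delta>k^{-4}$. Apply Lemma B.6 with $a=\max(4C_0\gamma,n^{-2/3})\le1$, and Lemma B.7 with the resulting $K$. For each block $I$, let $W_I$ consist of the first $|I|$ coordinates of $W$, placed on $I$. Put $\theta=\alpha/(2C_0)$.

Let $z$ have $\Delta\le k^{-4}$, with $b$ and $i$ as in Lemma B.8. Choose a block with $I\cap\operatorname{supp}z=\{i\}$ and a point $u$ with $W_I(u)_i=a$. Then $w=\operatorname{sign}(z_i)\theta W_I(u)$ satisfies $\langle z-b,w\rangle=\theta a|z_i|$. Therefore
$$\|z-b-w\|^2\le1-\frac jk-\alpha\theta a+\theta^2C_0a=1-\frac jk-\frac a{4C_0k}\le\varepsilon^2.$$

Using Lemma B.4(i), merge the $\ell$-patches $\pm\theta W_I$ in groups of $\lceil1/\ell\rceil^s$. This gives at most $1+Cn\ell^s/K\le1+Cn\phi_s(a)$ $C$-patches. Translate them by each of the $2^j\binom nj$ possible vectors $b$. By (2), $\phi_s(a)\le C\phi_s(\gamma)+1/n$. So the total number of patches is at most $CT(\varepsilon)$.

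**Case 2: $\gamma>\gamma_0$ and $j\le k-2$.** Use $\mathcal G_{j+1}$, which has at most $Cn^{j+1}\le CT(\varepsilon)$ points.

**Case 3: $\gamma>\gamma_0$ and $j=k-1$.** On each $k$-set, let $s$ coordinates range over $[-1,1]^s$. Fix the other $k-s$ coordinates at a point of an $\varepsilon$-net of their unit ball. This uses $Cn^k\varepsilon^{s-k}\le CT(\varepsilon)$ affine $C$-patches. ∎

#### B.2.3 Proof of Corollary 4.2

Let $\psi=\psi_s(N/n^{j+1})$. For a pair and a uniformly random support $S$, put
$$Y=k\big(1-\|h(g(z_S))-z_S\|^2\big)-j\le k.$$
Theorem 4.1(c) and (2) give $\mathbb P(Y\ge\gamma)\le C(\psi/\gamma)^{3/2}$ for $\psi\le\gamma<1$. Hence
$$\mathbb EY\le\psi+C\int_\psi^1(\psi/\gamma)^{3/2}d\gamma+Ck\psi^{3/2}\le C\psi.$$
This proves the lower bound in the first line, both on average and in the worst case.

For the upper bound, take $\gamma=\theta\psi$ with $\theta\le1/2$. Then $\varepsilon^2\ge1/(2k)$, so $T(\varepsilon)\le C(n^j+\theta^{3/2}N)$. Theorem 4.1(b) applies once $\theta$ is small and $C_1$ is large.

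For the second line, $T(\varepsilon)\le2n^k\varepsilon^{s-k}$ always holds, and $T(\varepsilon)\ge cn^k\varepsilon^{s-k}$ when $\varepsilon^2\le1/(2k)$. Apply Theorem 4.1(a) and (b), together with the trivial bound $E\le1$. ∎

### B.3 Proof of Theorem 4.3

Put $\lambda=\log(1/\gamma)$ and $\tau=\tau(k,j+1)$. Define $\Lambda_0$ by
$$\binom m2\Lambda_0^2=\tau\binom n{j+1}\frac{\gamma^2}{2k\lambda}.$$
The hypotheses give $\Lambda_0\to\infty$ and, eventually, $\gamma\ge n^{-1/2}$.

#### B.3.1 Lower Bound

Consider a successful pair with $\Lambda\le2\Lambda_0$, so that $N_+\le Cn^{j+1}\gamma^2/\lambda$. For each support $S$, apply Lemma B.2 to $y=h(g(z_S))$ to obtain $J$, $i$ and $w$. We discard two negligible classes of supports.

**Tall peaks.** Discard $S$ if $y_i>\gamma\lambda$. By Lemma B.3, only $O(n^{j+1}/\lambda^2)$ choices of $(J,i)$ arise in this way. So we discard a fraction $o(1)$ of the supports. By (3), all the others satisfy
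$$\|w\|\le\rho:=(2\sqrt k\,\gamma\lambda)^{1/2}=o(1).$$

**Double peaks.** Among the rest, discard $S$ if some $i'\in S\setminus(J\cup\{i\})$ has $y_{i'}\ge\gamma/\lambda$. In that case $y_i\ge\gamma/\lambda$ as well. Cover $\Sigma$ by $CN_+/\rho^2$ coordinate discs of radius $\rho$. Since $4\rho<\sqrt2\alpha$ eventually, at most one $J$ occurs in each disc.

Lemma B.1, with $a=\gamma/\lambda$ and $r=a/2$, leaves at most $C\rho^2\lambda^3/\gamma^2$ choices for each of $i$ and $i'$ in that disc. The number of triples $(J,i,i')$ is thus at most
$$CN_+\rho^2\lambda^6/\gamma^4\le Cn^{j+1}\lambda^6/\gamma=o(n^{j+2}).$$
Again we discard a fraction $o(1)$.

**The remaining peaks nearly form a Turán system.** By (3), every remaining support has
$$y_i\ge a:=\alpha\gamma/2-k\gamma/\lambda.$$
Let $\mathcal F$ be the family of the corresponding sets $J\cup\{i\}$. All but a fraction $o(1)$ of the $k$-sets contain a member of $\mathcal F$. For fixed $v\ge k$, a random $v$-subset of $[n]$ contains no exceptional $k$-set with probability $1-o(1)$. It then contains at least $\mathrm{Tur}(v,k,j+1)$ members of $\mathcal F$. Taking expectations, and then letting $v\to\infty$, gives
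$$|\mathcal F|\ge(\tau-o(1))\binom n{j+1}.$$

**All peaks share one energy budget.** Let $\chi(x)=\min\{x,(2\rho-x)_+\}$, and put $P(w)=\chi(\|w\|)w/\|w\|$ with $P(0)=0$. The function $\chi$ is 1-Lipschitz and $0\le\chi(x)\le x$, so $P$ is 1-Lipschitz by the law of cosines.

The blocks of $\Phi(y)=(P(y-\alpha\mathbf 1_J))_{|J|=j}$ are supported on disjoint closed balls. Hence $\Phi$ is 1-Lipschitz locally, and therefore globally, and $\|\Phi\|\le\rho$. Each member of $\mathcal F$ supplies a distinct coordinate $(J,i)$ of $\Phi\circ h$ that reaches $a$ on $\Sigma$.

Apply Lemma B.1 on each coordinate plane, with $d=\Lambda$ and $r=\gamma/\lambda$, and sum:
$$|\mathcal F|(a-r)^2\le\binom m2(\Lambda+2\rho)^2\Big(1+\sqrt{\log(2\rho/r)}\Big)^2.$$
Here $(a-r)^2\sim\gamma^2/(4k)$ and $\log(2\rho/r)\sim\lambda/2$. It follows that $\Lambda\ge(1-o(1))\Lambda_0$.

#### B.3.2 Upper Bound

Take a Turán system $\mathcal F$ of size $\mathrm{Tur}(n,k,j+1)$, and write each member in one way as $J\cup\{i\}$. Put
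$$a=(1+1/\lambda)\alpha\gamma/2,\qquad q=\lceil\gamma^{-1/2}\rceil,\qquad H=\log(eq)\sim\lambda/2.$$

**Accuracy.** For each $J$, divide its indices $i$ into blocks $I$ of size $q^2$, the last possibly smaller. Let $W_I$ consist of $|I|$ coordinates of $(a/H)f$ from Lemma B.5, placed on $I$, with domain $[0,q]^2$. It is nonnegative, and its norm is at most $\mu:=Caq/H=O(\sqrt\gamma/\lambda)$.

Every support $S$ contains some member $J\cup\{i\}$. At a point where the $i$-th coordinate of the corresponding $W_I$ equals $a$, we have, eventually,
$$\|z_S-\alpha\mathbf 1_J-W_I\|^2\le1-\frac jk-2\alpha a+O(\gamma/\lambda^2)\le1-\frac{j+\gamma}k.$$

**Packing.** Dilate each domain by $\delta=(a/H)\sqrt{\pi H+C}$. This makes $\alpha\mathbf 1_J+W_I$ a 1-Lipschitz map on a square of side $\delta q=o(1)$. Note that
$$\delta^2\sim\frac{\pi\gamma^2}{2k\lambda},\qquad\mu=o(\delta q).$$
Surround each square by an unused margin of width $\mu$ to form a tile. Tiles with the same $J$ can be placed side by side, and the combined map remains 1-Lipschitz.

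Choose $\Gamma\to\infty$ with $\Gamma=o(\Lambda_0)$ and $\Gamma^2=o(n\phi_2(\gamma))$. Fill large squares of side $\Gamma$ with tiles having a common $J$, and give each large square a margin of width 2. Except for the last one for each $J$, a large square serves $(1-o(1))\Gamma^2/\delta^2$ members of $\mathcal F$. The total area, including margins, is therefore at most
$$(1+o(1))|\mathcal F|\delta^2+O(n^j\Gamma^2)=(1+o(1))\binom m2\pi\Lambda_0^2.$$

Place these squares in the cells of the grid $(\Gamma+4)\mathbb Z^2$ in the coordinate planes. Since $\Gamma=o(\Lambda_0)$, they fit within radius $(1+o(1))\Lambda_0$. The margins keep used points at distance at least 2 from the axes. So used points in different large squares are at least 2 apart, even across planes. All outputs eventually have norm at most 1. The whole map is thus 1-Lipschitz, and Kirszbraun's theorem extends it. ∎

### B.4 Growing Sparsity

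Constants in this subsection are absolute. Put $\nu=n/k>1$.

#### B.4.1 Auxiliary Lemmas

**Lemma B.9 (Rank gaps).** *Fix $y\in\mathbb R^n$ and order the coordinates so that $y$ is nonincreasing. For $S=\{r_1<\dots<r_k\}$, put $d_l=r_l-r_{l-1}$, with $r_0=0$. Then*
$$k(1-\|z_S-y\|^2)\le\sum_{l=1}^k\frac1{d_l},\qquad\mathbb E_S\,\nu^{k(1-\|z_S-y\|^2)}\le13^k.$$

*Proof.* Put $v=\sqrt k\,y$. Monotonicity gives $\|v\|^2\ge\sum_ld_l(v_{r_l})_+^2$. Hence
$$k(1-\|z_S-y\|^2)=2\sum_lv_{r_l}-\|v\|^2\le\sum_l1/d_l.$$
The gaps determine $S$ and sum to at most $n$. Therefore
$$\sum_S\nu^{\sum_l1/d_l}\le e^k\Big(\sum_{d\ge1}\nu^{1/d}e^{-d/\nu}\Big)^k.$$
In the inner sum, $d=1$ contributes at most $\nu$. The terms with $2\le d\le\log\nu$ contribute at most $\sqrt\nu\log\nu\le\nu$, and the remaining terms at most $e\nu$. Now use $\binom nk\ge\nu^k$ and $e(2+e)<13$. ∎

**Lemma B.10 (Packing the bottleneck).** *For $\Lambda\ge3$, the set $\Sigma$ contains a 2-separated set whose cardinality has logarithm at least $(1-8/\Lambda^2)s\log(m\Lambda/s)-Cs$.*

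*Proof.* Take $s$ disjoint groups of $q=\lfloor m/s\rfloor\ge m/(2s)$ coordinates. Form $U\in\Sigma$ by choosing, independently and uniformly, one position in each group and an amplitude for it in $[\Lambda/(2\sqrt s),\Lambda/\sqrt s]$.

Fix a possible value $u$. If $\|U-u\|\le2$, then the positions differ in at most $8s/\Lambda^2$ groups, and the amplitude vectors are within distance 2. These events are independent. Their probabilities are at most $2^sq^{-s(1-8/\Lambda^2)}$ and $(C/\Lambda)^s$, the latter because the unit ball of $\mathbb R^s$ has volume at most $(2\pi e/s)^{s/2}$.

The balls of radius 2 about a maximal 2-separated set of possible values have total probability at least 1. This proves the bound. ∎

#### B.4.2 Proof of Theorem 4.4

Let $\mathcal Y$ be the image under $h$ of an $\eta$-net of $\Sigma$. Jensen's inequality and Lemma B.9, summed over $\mathcal Y$, give
$$k\log\nu\,\big(1-\mathbb E_S\operatorname{dist}(z_S,\mathcal Y)^2\big)\le\log|\mathcal Y|+k\log13.$$
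Also $\operatorname{dist}(z_S,\mathcal Y)\le\|h(g(z_S))-z_S\|+\eta$. The triangle inequality in $L^2$ proves the first claim.

For the second, put $\eta=1/\log\nu$ and
$$\beta=\min\Big\{1,\frac{s\log(m\Lambda/s)}{k\log\nu}\Big\}.$$
Since $s<k$ and $\binom ms\le(em/s)^s$, the first claim gives $E^2\ge1-\beta-o(1)$.

Conversely, for $0\le j\le k$, take an $\eta$-net of the unit ball on every $j$-set. Keeping the $j$ largest coordinates shows that the union is within squared distance $1-j/k+\eta^2$ of every code. The logarithm of its size is at most $j\log\nu+k+k\log(3/\eta)$.

By Lemma B.10, for some $j\ge(\beta-o(1))k$ this union is the image of a 2-separated subset of $\Sigma$; the choice $j=0$ is always available. The map is 1-Lipschitz because its values lie in the unit ball. Extending it gives $E^2\le1-\beta+o(1)$. ∎

**Remark B.11 (The sizes used in [1]).** Let $n=20000$, $m=10000$, $k=6$, $s=2$ and $\Lambda\le15$. Then $E>1/2$.

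To see this, consider the $2^6\binom n6>5.6\cdot10^{24}$ signed binary codes as 6-subsets of $[2n]$, and apply the first inequality of Lemma B.9 to $(y_+,y_-)$. A code within $\sqrt{0.4}$ of $y$ must have $\sum_l1/d_l\ge3.6$. Its four smallest gaps are then at most $1,1,2,5$. So each $y$ serves at most
$$\binom62\cdot(4\cdot2)\cdot(3\cdot5)\cdot\binom{2n}2<1.5\cdot10^{12}$$
codes. The set $\Sigma$ has a $1/8$-net with fewer than $3\cdot10^{12}$ points, whose images cannot serve them all. Hence $E\ge\sqrt{0.4}-1/8>1/2$.
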